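# Unlearning a Perfect Source: A Dimension Threshold for Exploration with Mellowmax TD Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational transfer explores a new task by sampling value functions from a Gibbs posterior of the squared mellowmax TD error. We ask whether it eventually acts well on finite, deterministic, episodic tasks with realizable linear features and priors with Gaussian-type tails. In every dimension $d\ge4$ it need not, even with exact inference and a prior centred at the target's own solution. We construct a task on which an agent that resamples at every step, at constant temperature, loses a unit of return in all but boundedly many episodes, with probability arbitrarily close to one. Globally optimized Gaussian and Gaussian-mixture approximations fail in the same way from $d=2$. For the exact posterior sampled once per episode at constant temperature, four is the threshold. The failure persists with positive probability for $d\ge4$, while for $d\le3$ the expected fraction of episodes that lose more than twice the mellowmax bias tends to zero. For $d\ge5$ and an infinite state space, exact per-step sampling can fail even when the prior is the true law of the tasks' solutions.

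## 1 Introduction

Tirinzoni, Rodriguez Sanchez and Restelli [14] transfer knowledge between reinforcement learning tasks through a prior over the weights of a value function. Their agent reweights this prior by the exponentiated TD error, approximates the result by Gaussians, and acts greedily on a sample. Their Theorem 2 bounds the Bellman error of the approximate posterior when the data are i.i.d. The bound improves when some source task is close to the target.

The agent, however, collects its own data. The case for its exploration rests on an analogy with Thompson sampling, and on the premise that a distribution over value functions can stand in for a distribution over tasks. It is therefore natural to ask whether the finite-sample bound extends to a guarantee on the online return.

We show that it does not, even in the weak form of sublinear regret. Our counterexample is deterministic and realizable, and the source may be the target itself. The approximation, variance and source-distance terms of the bound then all vanish. The agent still abandons the optimal policy for good.

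The cause is volume. The Bellman equations that the agent observes have a second solution, at which they are nearly redundant. Far more weights approximately solve them there than near the truth. The probability of trying a better action then decays fast enough to be summable.

We also find where this begins. Mellowmax residuals are convex, which limits how redundant they can be. For exact inference with one sample per episode at constant temperature, this rules out the failure in dimensions up to three, apart from the bias of mellowmax itself.

## 2 Preliminaries

A *task* is a finite deterministic MDP with a fixed initial state, action set $\mathcal A$ and discount $\gamma\in(0,1)$. Every episode reaches a terminal state without repeating a state. The *loss* of an episode is the optimal discounted return minus the return obtained.

Given features $\phi(s,a)\in\mathbb R^d$ and $\kappa\in(0,\infty)$, let $Q_w=w^\top\phi$ and
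$$V_w(s)=\operatorname*{mm}_a Q_w(s,a)=\frac1\kappa\log\Big(\frac1{|\mathcal A|}\sum_a e^{\kappa Q_w(s,a)}\Big),$$
with $V_w=0$ at the terminal state. Mellowmax [2] lies between $\max-\kappa^{-1}\log|\mathcal A|$ and $\max$. We call
$$\varepsilon_\kappa=\frac{\gamma\log|\mathcal A|}{\kappa(1-\gamma)}$$
the *mellowmax bias*. The residual of a transition $(s,a,r,s')$ is
$$b_{s,a}(w)=r+\gamma V_w(s')-Q_w(s,a).$$
The task is *realizable by* $w^*$ if every residual vanishes at $w^*$.

A prior density $p$ is *$K$-regular* if
$$K^{-1}e^{-K\|w\|^2}\le p(w)\le Ke^{-\|w\|^2/K}.$$
Every finite mixture of nondegenerate Gaussians is regular for some $K$. This covers both priors of [14].

After $N$ transitions, with residuals $b^{(1)},\dots,b^{(N)}$, define
$$U(w)=\frac1{\lambda_N}\sum_{i=1}^N b^{(i)}(w)^2,\qquad \mathcal F(q)=\mathbb E_qU+KL(q\|p).$$
In [14] the temperature $\lambda_N$ is a constant $\lambda$, and $\mathcal F$ is the training objective up to scale. We allow any deterministic nondecreasing schedule. We consider two agents.

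* The **exact agent** uses the posterior $q\propto pe^{-U}$.
* A **variational agent** uses an equally weighted mixture of $C\le K$ Gaussians that minimizes an objective $\mathcal J$ over such mixtures, up to additive error $K$. We require $\mathcal J\ge\mathcal F$. When all components coincide, we also require $\mathcal J(q)\le\mathcal F(q)+K(1+\mathbb E_q\|w\|^2)$.

The second definition includes $\mathcal J=\mathcal F$. For large enough $K$, it also includes the Hershey–Olsen bound [8] used in [14] for a prior with $M$ Gaussian components $p_1,\dots,p_M$. Indeed, for a single Gaussian $q$ that bound is at most $\log M+KL(q\|p_1)$, and $\log(p/p_1)$ grows at most quadratically. As in Theorem 2 of [14], we study minimizers of the objective rather than the iterates of an optimizer.

Both agents act greedily on a draw from $q$, with a fixed rule for ties. With *per-step* sampling, as in [14], they draw before every action. With *per-episode* sampling they draw once at the start of each episode.

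## 3 The Hard Task

Section 3.1 gives a template with prescribed residuals. Section 3.2 illustrates the mechanism in a simple case, and Section 3.3 gives the main construction.

### 3.1 Chains

Write $w=(y,x)$ with $y\in\mathbb R$, and fix $w^*$ with $y^*=1$. A chain visits
$$s_0,\ \bar s_1,\ s_1,\ \dots,\ \bar s_n,\ s_n$$
and then terminates, whatever actions are taken. It is specified by a slope $\alpha>0$ and linear forms $g_{i,a}(w)$ with $g_{i,0}=0$.

Set $u_n=0$, $v_i=\gamma u_i+\alpha$ and $u_{i-1}=\gamma v_i$. Let $f_i=\operatorname{mm}_a g_{i,a}$. The features and rewards are given by
$$Q_w(s_i,a)=u_iy+g_{i,a}(w),\qquad r(s_i,a)=g_{i,a}(w^*),$$
$$Q_w(\bar s_i,a)=v_iy,\qquad r(\bar s_i,a)=\alpha-\gamma f_i(w^*).$$
Substitution gives
$$b_{s_i,a}(w)=g_{i,a}(w^*)-g_{i,a}(w),\qquad b_{\bar s_i,a}(w)=\gamma\big(f_i(w)-f_i(w^*)\big)-\alpha(y-1).\tag{1}$$
The chain is therefore realizable by $w^*$, and the greedy policy of $w^*$ is optimal. Action $0$ at $s_i$ contributes nothing to $U$. The residual at $\bar s_i$ is observed in every episode.

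### 3.2 An Example with the Hard Maximum

In this subsection only, replace mellowmax by the maximum and take a uniform prior on $[-1,3]\times[\frac12,\frac32]^4$. Use two actions, $n=4$, $\alpha=\gamma$ and $w^*=(1,1,1,1,1)$. Let $g_{0,1}=0$ and $g_{i,1}=2y-x_i$ for $i\ge1$. Action $1$ pays one at each of $s_1,\dots,s_4$, and
$$b_{\bar s_i,a}=\gamma\big(\max\{0,2y-x_i\}-y\big).$$
These four residuals vanish on the hyperplane $y=0$ and on the segment $x_1=\dots=x_4=y$.

Suppose the exact agent, at constant temperature, has collected no reward in $t$ episodes. The hyperplane gives the posterior a normalizer of order at least $t^{-1/2}$. A draw that selects a rewarding action has $y\ge1/4$, where $|b_{\bar s_i,a}|\ge\gamma\min\{1/4,|y-x_i|\}$. That region has unnormalized mass $O(t^{-2})$.

The probability of selecting a rewarding action is thus $O(t^{-3/2})$, and it is always below one. With positive probability the agent never collects a reward.

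### 3.3 The Mellowmax Chain

Mellowmax has no flat pieces, so we replace the hyperplane by a zero of high multiplicity. Let $k=d-1$, $x\in\mathbb R^k$ and $w^*=(1,0)$. For $j\in\{1,\dots,k\}$ and $z=(z_0,\dots,z_4)\in\{0,1\}^5$, define
$$h_{j,z}(w)=\tfrac16\big(z_0x_j+(z_1+\dots+z_4)(x_j-y)-2y\big).$$
Call $z$ even or odd according to its number of ones.

We use $d$ types of *test state*, each with $1+16k$ actions. Action $0$ always has the zero form.

* In type $0$, the other forms are the $h_{l,z}$ with $1\le l\le k$ and $z$ even.
* In type $j\ge1$, the sixteen forms with $l=j$ are replaced by those with $z$ odd.

Let $S_j$ be the sum of $e^{\kappa g}$ over the forms $g$ of type $j$, and let $F_j=\kappa^{-1}\log(S_j/|\mathcal A|)$. With $\beta=\kappa/6$, expanding the product shows that
$$S_0-S_j=e^{-2\beta y}\,\big(1-e^{\beta x_j}\big)\big(1-e^{\beta(x_j-y)}\big)^4.\tag{2}$$
This is the parity device from the classical Prouhet problem. In particular, all $F_j(w^*)$ equal one number $F^*\in[-1,0)$.

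Fix $\Delta\in(0,1]$ and an integer $m\ge1$. The task $\mathcal M(m,\Delta)$ is the chain with $n=dm$ and $\alpha=1-\gamma$ in which $s_i$, for $i\ge1$, is a test state of type $i\bmod d$. At the initial state, every action $a\ne0$ has
$$g_{0,a}(w)=\Delta\Big(y-2\sum_jx_j\Big).$$
Since $u_i,v_i\in[0,1]$, the rewards lie in $[-1,1]$ and $\|\phi\|\le2\sqrt d$. At $s_0$, every action except $0$ is optimal, and action $0$ loses $\Delta$.

By (1), the transition into a test state of type $j$ has residual
$$b_j(w)=\gamma(F_j(w)-F^*)-(1-\gamma)(y-1).$$
We write $L=\sum_{j=0}^kb_j^2$. By (2), the equations $b_j=0$ are independent at $w^*$. They agree to fourth order at another solution, where every $x_j$ equals $y$ and action $0$ is greedy at $s_0$.

## 4 Theoretical Analysis

Our first result shows that the agent settles on a spurious solution. Let $\lambda^{(T)}$ denote the temperature at the start of episode $T$.

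**Theorem 1.** *Let $d\ge4$ for the exact agent, or $d\ge2$ for a variational agent. Fix $\gamma,\kappa,K$, a number $\underline\lambda>0$ and $\delta\in(0,1)$. There is a constant $m_0$ such that the following holds on $\mathcal M(m,\Delta)$ whenever $m\ge m_0\Delta^2$, for every $K$-regular prior and every nondecreasing schedule $\lambda_N\ge\underline\lambda$.*

*With per-step sampling, with probability at least $1-\delta$, simultaneously for all $T$,*
$$\#\{t\in\{2,\dots,T\}:\text{episode }t\text{ has loss less than }\Delta\}\le\lambda^{(T)}/\Delta^2 .$$
*With per-episode sampling, the same holds conditionally on the first draw lying within distance $1/2$ of $w^*$.*

The proof is in Appendix A.1. Take $\Delta=1$ and a constant $\lambda<1$, as in the experiments of [14]. On the event of the theorem, every episode after the first loses at least one. The prior may be $\mathcal N(w^*,\sigma^2I)$, with $K$ chosen according to $\sigma$. Raising the temperature does not help, since every schedule with $\lambda_N=o(N)$ leaves a vanishing fraction of good episodes.

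The constant $m_0$ can be very large, especially for narrow priors, so a unit gap may need a long chain. One can instead take $m=1$, which gives $2d+1$ nonterminal states and a small positive gap.

The second result shows that the dimension in Theorem 1 is optimal for the exact agent with per-episode sampling.

**Theorem 2.** *Consider any realizable task, any regular prior and any constant temperature. For the exact agent with per-episode sampling, the expected number of episodes among the first $T$ with loss greater than $2\varepsilon_\kappa$ is $O(\log T)$ if $d=1$, $o(\sqrt T)$ if $d=2$, and $o(T)$ if $d=3$.*

The proof is in Appendix A.2. The implied constants depend on the instance. For $d\ge4$, choose $\kappa$ with $2\varepsilon_\kappa<1$ and apply Theorem 1 with $\Delta=1$. The same expected count is then $\Omega(T)$. So the conclusion $o(T)$ holds for all tasks exactly when $d\le3$, and the failure above that dimension is not explained by the mellowmax bias.

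The task in Theorem 1 is built around one weight vector. One might hope that the failure disappears when $w^*$ is drawn from the prior. It does not, because tasks can also differ in their transitions.

**Theorem 3.** *Let $d\ge5$, let $p$ be a regular prior, and fix $\gamma,\kappa,\delta$ and a constant temperature $\lambda$. There is a family of deterministic episodic MDPs $(\mathcal M_\theta)_{\theta\in\mathbb R^d}$ with a common infinite state space, finite action set, initial state and bounded feature map, such that:*

1. *$\mathcal M_\theta$ is realizable by $\theta$.*
2. *An agent that knows the family has zero loss in every episode.*
3. *If $\theta\sim p$, then with probability at least $1-\delta$ the exact agent with prior $p$ and per-step sampling loses at least $\gamma$ in all but at most $1+\lambda$ episodes.*

The proof is in Appendix A.3. Here $p$ is exactly the distribution of the tasks' mellow value functions, which is what transfer from sources tries to estimate. Better estimation of that distribution therefore cannot repair the agent.

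## 5 Related Works

The analysis of [14] was extended to time-varying task distributions in [4], again for i.i.d. data. Posterior sampling with a likelihood built from Bellman equations is developed in [6, 9]. Regret guarantees are available when the posterior is over models [11], or when a value-based posterior is given an optimistic prior and further structural assumptions [5].

The closest lower bounds concern Thompson sampling in bandits. Zhang [16] gives an example with $M$ hypotheses and linear regret for about $M$ rounds. Hamidi and Bayati [7] obtain linear regret for $e^{\Omega(d)}$ rounds, a failure that variance inflation [1] removes. In both examples the agent keeps a fixed positive chance of trying the good action. Our failure is permanent, occurs in a fixed finite task of dimension four, and survives every nondecreasing sublinear temperature schedule. Honda and Takemura [10] show that the prior alone can spoil asymptotic optimality.

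Approximate inference can cause linear regret, through a suitably chosen approximation error [12] or through trapping at a local mode [17]. Our variational agents optimize globally, and our main result needs no approximation. Per-step resampling can also slow exploration exponentially [13]. That effect is absent here, since actions do not affect transitions and Theorem 1 covers per-episode sampling.

Two older ideas underlie the construction. An adaptive controller can settle on a wrong parameter that its own data never contradict [3]. Posteriors favour degenerate solutions by polynomial factors, as described by singular learning theory [15]. Our contribution is to realize such degeneracy with mellowmax residuals, to control the adaptively collected data, and to find the dimension at which the trap becomes permanent.

## 6 Conclusion

On deterministic realizable tasks with regular priors, exact per-episode sampling from the mellowmax TD posterior at constant temperature is always consistent, up to twice the mellowmax bias, if and only if $d\le3$. Per-step sampling can also fail from dimension four, and globally optimized variational posteriors from dimension two. An online guarantee for variational transfer thus needs further assumptions or another source of exploration.

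We have not determined the behaviour of per-step exact sampling for $d\le3$, or of variational agents for $d=1$. Our results also leave open whether a local optimizer started at a good source avoids the spurious solutions.

## A Proofs

### A.1 Proof of Theorem 1

We first describe the zeros of $L$, then bound the probability of each informative action, and finally control how often these actions occur. Constants hidden in $\lesssim$, $\gtrsim$ and $O(\cdot)$ may depend on $d,\gamma,\kappa,K,\underline\lambda$. They never depend on $m$, $\Delta$ or time. Each $b_j$ has bounded first and second derivatives.

**Lemma 1.**

1. *The zeros of $L$ are $2^k$ points $w_\sigma=y_\sigma(1,\sigma)$, with $\sigma\in\{0,1\}^k$ and $y_\sigma>0$. The zero with $\sigma=0$ is $w^*$.*
2. *$\liminf_{\|w\|\to\infty}L(w)>0$.*
3. *$L\lesssim\|w-w^*\|^2$ everywhere, and $L\gtrsim\|w-w^*\|^2$ near $w^*$.*
4. *$\partial_yb_0\le-(1-\gamma)$ everywhere. With $w^\circ=w_{(1,\dots,1)}$, we have $|b_j-b_0|\lesssim\|w-w^\circ\|^4$ on bounded sets.*

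*Proof.* (1) By (2), $L=0$ if and only if $b_0=0$ and each $x_j\in\{0,y\}$. On the line $y(1,\sigma)$, every $h_{j,z}$ is a negative multiple of $y$. Hence $b_0$ is strictly decreasing along this line and tends to $-\infty$. At $y=0$ it equals $1-\gamma-\gamma F^*>0$. So each line contains exactly one zero, and it has $y>0$.

(2) Suppose $L\to0$ along a sequence with $\|w\|\to\infty$. We pass to subsequences freely. Then $S_j/S_0\to1$ for every $j$, and $(1-\gamma)(y-1)-\gamma(F_0-F^*)\to0$.

If $S_0$ is bounded, then so is $y$, because $S_0\ge1$. Some $|x_j|$ then tends to infinity. By (2), $|S_0-S_j|$ is bounded away from zero, a contradiction.

If $S_0\to\infty$, then $y\to+\infty$. Let $x_j$ be the largest coordinate of $x$. For $y>0$ and all $l,z$,
$$6h_{l,z}\le6h_{j,z}\le5\max\{x_j-y,0\}.$$
Thus $x_j-y\to\infty$. The odd vector $\mathbf 1=(1,1,1,1,1)$ contributes to $S_j$. For every $l$ and every even $z$, we eventually have $6(h_{j,\mathbf 1}-h_{l,z})\ge x_j-y$. Hence $S_j/S_0\to\infty$, again a contradiction.

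(3) The upper bound holds because the $b_j$ are Lipschitz. By (2), $\nabla(b_j-b_0)(w^*)$ is a nonzero multiple of the $x_j$ basis vector. Since $\partial_yb_0\ne0$, the Jacobian of $(b_0,\dots,b_k)$ at $w^*$ is invertible. This gives the lower bound.

(4) Each $h_{j,z}$ decreases in $y$, which gives the first claim. The second follows from (2), since $x_j-y$ vanishes at $w^\circ$. ∎

Define the closed sets
$$\mathcal G=\{w:h_{j,z}(w)\ge0\text{ for some }j,z\},\qquad \mathcal H=\Big\{w:y\ge2\sum_jx_j\Big\}.$$
A draw outside $\mathcal G$ selects action $0$ at every test state. A draw outside $\mathcal H$ selects action $0$ at $s_0$.

The set $\mathcal G$ contains no zero of $L$. It also misses the open ball of radius $1/2$ around $w^*$, where $y>1/2>|x_j|$. The only zero of $L$ in $\mathcal H$ is $w^*$.

**Lemma 2.** *Suppose that, for some $\tau,B\ge0$,*
$$\tau L\le U\le\tau L+B\|w-w^*\|^2 .$$
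*Let $q$ be the agent's posterior for $U$ and a $K$-regular prior.*

1. *If $B\le B_0(1+\tau)$, then $q(\mathcal G)\lesssim(1+\tau)^{-2}$, with a constant depending on $B_0$.*
2. *$q(\mathcal H)\lesssim(1+\tau)^{-\rho}$, with a constant depending on $B$. Here $\rho=3k/8$ for the exact agent and $\rho=2$ for a variational agent.*

*Proof for the exact agent.* Let $Z=\int pe^{-U}$. In case (1), $U\lesssim(1+\tau)\|w-w^*\|^2$, so $Z\gtrsim(1+\tau)^{-d/2}$. By Lemma 1, $L$ is bounded below on $\mathcal G$ by a positive constant. Hence $q(\mathcal G)$ decays exponentially in $\tau$.

For (2), put $\eta=(1+\tau)^{-1/2}$ and consider
$$E=\{w:\|x-x^\circ\|\le\eta^{1/4},\ |b_0(w)|\le\eta\}.$$
For each $x$, the map $y\mapsto b_0(y,x)$ has slope between two negative constants. Therefore $E$ has volume $\gtrsim\eta^{1+k/4}$, and $\|w-w^\circ\|\lesssim\eta^{1/4}$ on $E$. By Lemma 1(4), $L\lesssim\eta^2$ on $E$. So $U$ is bounded there, and
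$$Z\gtrsim(1+\tau)^{-1/2-k/8}.$$
On $\mathcal H$, Lemma 1 gives $L\gtrsim\min\{1,\|w-w^*\|^2\}$. Thus
$$\int_{\mathcal H}pe^{-U}\lesssim(1+\tau)^{-1/2-k/2}.$$
Dividing proves (2).

*Proof for a variational agent.* It suffices to treat $\tau$ above a constant. Fix a small $r>0$ with three properties. The closed $r$-balls around the zeros of $L$ miss $\mathcal G$. Those around zeros other than $w^*$ miss $\mathcal H$. On the one around $w^*$, we have $L\gtrsim\|w-w^*\|^2$.

**Concentration.** We claim that, for large $\tau$, any Gaussian $q'=\mathcal N(\mu,\Sigma)$ with $\mathcal F(q')=O(\log\tau)$ has bounded second moment and puts mass at least $1-\tau^{-2}$ on one of these balls.

We have $\mathbb E_{q'}L=O(\tau^{-1}\log\tau)$. Fix any $r'>0$. By Lemma 1 and Markov's inequality, the union of the $r'$-balls around the zeros has mass at least $1-\tau^{-1/2}$ for large $\tau$.

For a unit vector $e$, the variable $e^\top w$ therefore lies with this probability in a set of length at most $2^{k+1}r'$. Among sets of a given length, the interval centred at the mean has the largest Gaussian probability. Hence
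$$q'\big(|e^\top(w-\mu)|>2^kr'\big)\le\tau^{-1/2}.$$
A standard normal exceeds $a$ in absolute value with probability at least $e^{-a^2}$ for large $a$. It follows that $e^\top\Sigma e\le2\cdot4^kr'^2/\log\tau$.

Since $r'$ was arbitrary, $\|\Sigma\|\log\tau\to0$ uniformly over such $q'$. So the ball of radius $r/3$ around $\mu$ eventually has mass at least $1-\tau^{-2}$. It must meet one of the $r/3$-balls around the zeros, and the claim follows.

**Each component is nearly optimal.** Let $\mathcal F_G$ be the infimum of $\mathcal F$ over Gaussians. Testing with $\mathcal N(w^*,I/\tau)$ gives $\mathcal F_G\le\frac d2\log\tau+O(1)$.

A Gaussian within $1$ of this infimum has bounded second moment, by the claim. Its objective $\mathcal J$ is therefore at most $\mathcal F_G+O(1)$. So the agent's mixture $q=C^{-1}\sum_iq_i$ satisfies $\mathcal F(q)\le\mathcal F_G+O(1)$.

Since $q\ge q_i/C$ pointwise,
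$$\mathcal F(q)\ge\frac1C\sum_i\mathcal F(q_i)-\log C.$$
Every $\mathcal F(q_i)$ is at least $\mathcal F_G$, so every one is at most $\mathcal F_G+O(1)$. The claim applies to each component and proves (1).

**No component sits at the truth.** Now fix $B$. By Lemma 1(4), all $b_j$ have the same nonzero gradient $v$ at $w^\circ$. Thus $|b_j(w^\circ+\xi)|\lesssim|v^\top\xi|+\|\xi\|^2$.

Take the Gaussian centred at $w^\circ$ with variance $\tau^{-1}$ along $v$ and $\tau^{-1/2}$ in the $k$ orthogonal directions. It has $\mathbb EU=O(1)$, and so
$$\mathcal F_G\le\Big(\frac12+\frac k4\Big)\log\tau+O(1).\tag{3}$$
Suppose a component $q_i$ concentrates on the $r$-ball around $w^*$. Let $U'$ equal $\tau L$ on this ball and $\frac d2\log\tau$ elsewhere. Then $\mathbb E_{q_i}U\ge\mathbb E_{q_i}U'-O(1)$. The Donsker–Varadhan inequality gives
$$\mathcal F(q_i)\ge-\log\int pe^{-U'}-O(1)\ge\Big(\frac12+\frac k2\Big)\log\tau-O(1).$$
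For large $\tau$ this contradicts (3) and the near-optimality of $q_i$. Every component therefore concentrates on a ball that misses $\mathcal H$, which proves (2). ∎

**Lemma 3.** *Let $\theta_1\ge\theta_2\ge\dots>0$ be deterministic and let $\rho>1$. Let $X_i\in\{0,1\}$ be adapted, with $\Pr(X_i=1\mid\text{past})\le A(1+i\theta_i)^{-\rho}$. Then, for every $B>0$,*
$$\Pr\Big(\exists i:\ \theta_i\sum_{l\le i}X_l>B\Big)\le\frac{2eA}{(\rho-1)B}.$$

*Proof.* Put $a=A/((\rho-1)B)$. For $n\ge1$, the set $I_n=\{i:\theta_i>B/n\}$ is an initial segment of the integers. For $i\in I_n$,
$$\sum_{l\le i}A(1+l\theta_l)^{-\rho}\le\sum_{l\ge1}A(1+l\theta_i)^{-\rho}\le\frac{A}{(\rho-1)\theta_i}\le an .$$
A union bound over $n$-element subsets of $I_n$ gives
$$\Pr\Big(\sum_{i\in I_n}X_i\ge n\Big)\le\frac{(an)^n}{n!}\le(ea)^n.$$
The event in the lemma implies one of these events, namely the one with $n=\sum_{l\le i}X_l$. Summing over $n$ proves the bound when $ea\le1/2$. Otherwise the bound is trivial. ∎

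*Proof of Theorem 1.* Consider a time at which the agent has entered test states $i$ times in total, and let $\lambda$ be the current temperature. Let $G$ and $D$ count the nonzero actions taken so far at test states and at $s_0$, respectively. Set
$$\tau=\frac{\lfloor i/d\rfloor}{\lambda},\qquad W=\frac{G+\Delta^2D}{\lambda}.$$
Each $b_j$ has been observed $\lfloor i/d\rfloor$ or $\lfloor i/d\rfloor+1$ times. By (1), Lemma 1(3) and $\lambda\ge\underline\lambda$,
$$\tau L\le U\le\tau L+c\,(1+W)\|w-w^*\|^2\tag{4}$$
for a constant $c$. Also $G\le i$ and $D\le i+1$, so
$$1+W\lesssim1+i/\lambda\lesssim1+\tau.$$
Lemma 2(1) therefore applies after every possible history.

**Actions at test states.** With per-step sampling, let $X_i$ indicate a nonzero action at the $i$th visit to a test state. Let $\theta_i=1/\lambda$ at that time. Episodes have fixed length, so $\theta_i$ is deterministic and nonincreasing. Lemmas 2(1) and 3 give a constant $B_1$, depending also on $\delta$, such that with probability at least $1-\delta/2$,
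$$G/\lambda\le B_1\quad\text{at all times}.\tag{5}$$

With per-episode sampling, the conditioning ensures that $G=0$ after the first episode. Let $X_t$ indicate that the draw for episode $t+1$ lies in $\mathcal G$, and let $\theta_t=m/\lambda^{(t+1)}$. At that draw $\tau=t\theta_t$, and throughout that episode $G\le dm\sum_{l\le t}X_l$. The same two lemmas give (5).

**Actions at the initial state.** In either mode, let $\theta_t=m/\lambda^{(t+1)}$ and $B_2=B_1+1+1/\underline\lambda$. Let $Y_t$ indicate that, at the start of episode $t+1$, we have $W\le B_2$ and the draw lies in $\mathcal H$. By (4) and Lemma 2(2),
$$\Pr(Y_t=1\mid\text{past})\lesssim(1+t\theta_t)^{-\rho},$$
with a constant depending on $B_2$. Here $\rho>1$, since $3k/8\ge9/8$ when $d\ge4$.

Lemma 3 gives a constant $m_0$ such that, with probability at least $1-\delta/2$, we have $\theta_t\sum_{l\le t}Y_l\le m_0$ for all $t$. When $m\ge m_0\Delta^2$, this implies
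$$\sum_{l\le t}Y_l\le\lambda^{(t+1)}/\Delta^2\quad\text{for all }t.\tag{6}$$

Assume (5) and (6). We show by induction that $W\le B_2$ at the start of every episode. At the start of the first, $W=0$. If the bound holds at the start of episodes $1,\dots,T$, then after episode $T$
$$D\le1+\sum_{l<T}Y_l\le1+\lambda^{(T)}/\Delta^2.$$
Hence $W\le B_1+1/\underline\lambda+1=B_2$ at the start of episode $T+1$.

Every nonzero action at $s_0$ after the first episode is therefore counted by some $Y_t$. Every other episode after the first loses at least $\Delta$. The theorem follows from (6). ∎

### A.2 Proof of Theorem 2

Constants may now depend on the task, the prior and $\lambda$. At the start of episode $t$,
$$U=\sum_e\tau_eb_e^2,\qquad 0\le\tau_e\le t/\lambda,$$
where $e$ ranges over state-action pairs.

**Lemma 4.** *Fix a neighbourhood $\mathcal U$ of $w^*$. For every such $U$ there is $r\in(0,1]$ with $r\gtrsim t^{-1/2}$ such that*
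$$\int_{\mathcal U}pe^{-U}\gtrsim r^d,\qquad\int pe^{-U/2}\lesssim r .$$

*Proof.* Each $b_e$ is smooth and convex, and vanishes at $w^*$. Discard those that vanish identically. Call a remaining residual *sloped* if it takes a negative value, and *flat* otherwise.

Set $r_e=(1+\tau_e)^{-1/2}$ for sloped residuals and $r_e=(1+\tau_e)^{-1/4}$ for flat ones. Let $r=\min_er_e$, or $r=1$ if no residual remains.

A sloped residual is $O(\|w-w^*\|)$. A flat residual is minimized at $w^*$, so it is $O(\|w-w^*\|^2)$. Thus $U=O(1)$ on the ball of radius $r$ around $w^*$, which gives the first bound.

For the second bound, it suffices to show that $\int pe^{-\tau_eb_e^2/2}\lesssim r_e$ for each $e$. We may assume $\tau_e\ge1$.

Suppose $b_e$ is sloped. Choose $w'$ with $b_e(w')=-2a<0$. The region $b_e<-a$ contributes at most $e^{-\tau_ea^2/2}$. On a ray from $w'$ with unit direction $\omega$, write $f(s)=b_e(w'+s\omega)$. By convexity, $f'(s)\ge a/s$ wherever $f(s)\ge-a$. Since $s^dp(w'+s\omega)$ is uniformly bounded,
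$$\int_{f\ge-a}p(w'+s\omega)\,s^{d-1}e^{-\tau_ef^2/2}\,ds\lesssim\int_{f\ge-a}f'e^{-\tau_ef^2/2}\,ds\lesssim\tau_e^{-1/2}.$$
Integrating over $\omega$ gives the bound.

Suppose $b_e$ is flat. It is not affine, so its next state $s'$ is nonterminal. Let $\pi_a\propto e^{\kappa Q_{w^*}(s',a)}$ and $\psi_a=\phi(s',a)-\sum_{a'}\pi_{a'}\phi(s',a')$. Since $b_e$ and its gradient vanish at $w^*$,
$$b_e(w^*+\xi)=\frac\gamma\kappa\log\sum_a\pi_ae^{\kappa\psi_a^\top\xi}.$$
Some $\psi_a$ is nonzero. Using $\sum_a\pi_a\psi_a=0$ and $e^u-1-u\ge0$, we obtain
$$b_e(w^*+\xi)\ge\frac\gamma\kappa\log\Big(1+\pi_a\big(e^{\kappa\psi_a^\top\xi}-1-\kappa\psi_a^\top\xi\big)\Big)\gtrsim\min\{1,(\psi_a^\top\xi)^2\}.$$
The variable $\psi_a^\top w$ has a bounded density under $p$. The integral is therefore $O(\tau_e^{-1/4})$. ∎

*Proof of Theorem 2.* For a complete path $P=(s_0,a_0,s_1,a_1,\dots)$ with return $J(P)$, telescoping gives
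$$\sum_h\gamma^hb_{s_h,a_h}(w)=J(P)-Q_w(s_0,a_0)+\sum_{h\ge1}\gamma^h\big(V_w(s_h)-Q_w(s_h,a_h)\big).$$
For every $P$, the right side is at least $J(P)-\max_aQ_w(s_0,a)-\varepsilon_\kappa$. For the greedy path $P_w$, it is at most $J(P_w)-\max_aQ_w(s_0,a)$. Hence
$$J(P)-J(P_w)\le\varepsilon_\kappa+\sum_{e\in P}|b_e(w)|+\sum_{e\in P_w}|b_e(w)|.\tag{7}$$

Call a path *good* if its loss is at most $\varepsilon_\kappa$, and *bad* if its loss exceeds $2\varepsilon_\kappa$. Write $E_P=\sum_{e\in P}b_e^2$. There are finitely many paths, so (7) has two consequences.

* There is a neighbourhood $\mathcal U$ of $w^*$ on which $P_w$ is always good.
* There is $\xi>0$ such that, whenever $P_w$ is bad, either (i) $E_{P_w}(w)\ge\xi$, or (ii) $E_P(w)\ge\xi$ for every good $P$.

Let $n_P$ count the episodes before $t$ that followed $P$, so that $U=\lambda^{-1}\sum_Pn_PE_P$. Let $q_t$ be the posterior and $Z_t$ its normalizer. Lemma 4 gives $Z_t\gtrsim t^{-d/2}$.

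**Draws of kind (i).** For a fixed bad path $P$,
$$q_t(P_w=P,\ E_P\ge\xi)\lesssim t^{d/2}e^{-\xi n_P/\lambda}.$$
At most $1+A\log T$ episodes follow $P$ while $n_P\le A\log T$. For a large constant $A$, the remaining draws of this kind have expected number $O(1)$. Summing over $P$ gives $O(\log T)$.

**Draws of kind (ii).** Let $\Gamma_t$ count the good episodes before $t$. Let $\pi_t$ be the conditional probability that episode $t$ is good, and let $\beta_t$ be the posterior probability of (ii). Put $a=\xi/(2\lambda)$.

On (ii), $U/2\ge a\Gamma_t$. Lemma 4 therefore gives
$$\beta_t\lesssim e^{-a\Gamma_t}\,\frac r{Z_t},\qquad\pi_t\ge q_t(\mathcal U)\gtrsim\frac{r^d}{Z_t}.$$
Consequently $\beta_t\lesssim t^{(d-1)/2}e^{-a\Gamma_t}\pi_t$. Each good episode increases $\Gamma_t$ by one, so
$$\sum_{t\ge1}\frac{\mathbb E\beta_t}{t^{(d-1)/2}}\lesssim\mathbb E\sum_{t\ge1}e^{-a\Gamma_t}\mathbf 1\{\text{episode }t\text{ is good}\}\le\sum_{n\ge0}e^{-an}<\infty .$$
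For $d=1$, this gives $\sum_t\mathbb E\beta_t<\infty$. For $d\ge2$, Kronecker's lemma gives $\sum_{t\le T}\mathbb E\beta_t=o(T^{(d-1)/2})$. Adding the two kinds of draws proves the theorem. ∎

### A.3 Proof of Theorem 3

Write $w=(w',\zeta)$ with $w'\in\mathbb R^{d-1}$, and split $\theta=(\theta',\theta_d)$ in the same way. Choose $R$ so that
$$\Theta=\{\theta:\|\theta'\|\ge1/R,\ \|\theta\|\le R\}$$
has prior mass at least $1-\delta/2$.

For each $\theta\in\Theta$, take a separate copy of $\mathcal M(m,1)$ in dimension $d-1\ge4$. Its weights are $O_\theta w'/\|\theta'\|$, where $O_\theta$ is a measurably chosen orthogonal map that sends $\theta'/\|\theta'\|$ to the first basis vector. The features of all copies have norm at most $2R\sqrt d$.

Add a common initial state at which $Q_w=\zeta$ for every action. In $\mathcal M_\theta$, this state leads to the first state $s_0^\theta$ of copy $\theta$ if $\theta\in\Theta$, and to termination otherwise. Define all rewards of $\mathcal M_\theta$, including those in unreachable copies, so that every residual vanishes at $\theta$. In copy $\theta$ they agree with the rewards of $\mathcal M(m,1)$. This proves (1).

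All actions at the initial state are equivalent. The first transition either ends the episode or reveals $\theta$. This proves (2).

Fix $\theta\in\Theta$. The residual at the initial state is $\psi(w')-\zeta$, where
$$\psi(w')=\theta_d+\gamma\big(V_{w'}(s_0^\theta)-V_{\theta'}(s_0^\theta)\big).$$
Uniformly in $\theta$ and $m$, we have $|\psi(w')|\lesssim1+\|w'\|$.

After $t$ initial transitions, the posterior marginal of $w'$ is the exact posterior for the chain data under the prior
$$p_t(w')\propto\int p(w',\zeta)\,e^{-t(\psi(w')-\zeta)^2/\lambda}\,d\zeta .$$
This integral is $\lesssim(1+t)^{-1/2}e^{-\|w'\|^2/K}$. Restricting it to $|\zeta-\psi(w')|\le(1+t)^{-1/2}$ shows that it is $\gtrsim(1+t)^{-1/2}e^{-c\|w'\|^2}$ for a constant $c$. So, in the coordinates of the copy, $p_t$ is $K'$-regular with $K'$ independent of $t$, $\theta$ and $m$.

The proof of Theorem 1 applies Lemma 2 separately at each time, and uses the prior only through its regularity constant. It therefore holds for the priors $p_t$. Take $m\ge m_0$ for the parameters $K'$, $\lambda$ and $\delta/2$.

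Then, for each $\theta\in\Theta$, with probability at least $1-\delta/2$ the agent takes action $0$ at $s_0^\theta$ in all but at most $1+\lambda$ episodes. Each such episode loses at least $\gamma$. Averaging over $\theta\sim p$ proves (3). ∎
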